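\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mubar}{\overline{\mu}}
\newcommand{\disp}{\mathrm{SS}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Stability of Wasserstein Dispersion\\ under Mean Measure Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean measure quantization projects $N$ probability measures onto an optimal $K$-point codebook of their average. The projection is discontinuous, so it might turn nearly identical measures into very different ones. The known bounds allow this, since they contain the quantization error as an additive term. We show that optimality of the codebook rules it out. For arbitrary measures on the unit ball of $\R^d$ with Wasserstein dispersion $s$, the quantized measures have dispersion at most $6\min(d,K)^{2/3}s^{1/3}$. We then determine the worst-case dispersion within any class of measures, up to absolute constants, as a function of $s$, $d$, $K$ and the relative size of the class. It has an intermediate regime with exponent $d/(3d+4)$. The upper bound extends to codebooks learned from a subsample.
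\end{abstract}

\section{Introduction}

Optimal transport (OT) gives a geometry to datasets whose elements are probability measures \citep{peyre2019computational}. Much of the analysis of such data concerns the variability between the measures. For $\mu^{(1)},\dots,\mu^{(N)}$ on $\R^d$, this variability is summarized by the dispersion
\[
\disp(\mu)=\frac1{N^2}\sum_{i,j=1}^N W_2^2(\mu^{(i)},\mu^{(j)}).
\]

Measures with large supports have to be compressed before their distances can be computed. In \emph{mean measure quantization}, studied by \citet{gachon}, one computes an optimal $K$-point codebook of $\mubar=\frac1N\sum_i\mu^{(i)}$ and sends the mass of each $\mu^{(i)}$ to the nearest center. Their Proposition 4.2, with $\lambda=1$, shows that the resulting measures $\mu^{(i)}_K$ satisfy
\begin{equation}\label{eq:known}
\disp(\mu_K)\le 3\,\disp(\mu)+6\,\varepsilon_K(\mubar),
\end{equation}
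where $\varepsilon_K(\mubar)$ is the quantization error.

However, this error is typically of order $K^{-2/d}$, which is about $0.4$ for $d=10$ and $K=100$. It reflects the spread of each measure, and it can be far larger than the differences between the measures. One then needs to know whether the variability seen after quantization comes from the data or from the cell boundaries, where an arbitrarily small displacement sends mass to another center. We therefore ask:
\begin{center}
\emph{For a given $K$, how much dispersion can mean measure quantization create?}
\end{center}
For a prescribed codebook, and for individual quantization of each measure, the output dispersion need not vanish with the input dispersion (Section~\ref{sec:example}). For mean measure quantization it does, uniformly over all inputs, and we find the rate.

\subsection{Contributions}

The measures are supported in the unit ball and are otherwise arbitrary.
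\begin{enumerate}
\item We prove that the nearest-center map of an optimal codebook is Lipschitz on average, with constant $2\pi\min(d,K)$ (Proposition~\ref{prop:key}). This gives a cube-root bound on the dispersion with no additive term (Theorem~\ref{th:cube}).
\item We determine the worst-case dispersion within a class of measures, up to absolute constants and jointly in all parameters (Theorem~\ref{th:main}). The lower bound comes from explicit collections whose optimal codebook we identify exactly.
\item In Section~\ref{sec:downstream} we deduce bounds for within-class variances and pairwise distances. The latter correct Proposition 3.5 of \citet{gachon}, whose additive term must depend on $N$. We also treat the subsampled method, which that paper evaluates experimentally.
\end{enumerate}

\subsection{Related works}

The closest results are Propositions 4.2 and 4.3 of \citet{gachon}, which have the form \eqref{eq:known}. \citet{chazal} also quantize the mean measure. They obtain a stable vectorization by integrating Lipschitz kernels placed at the centers, so cell boundaries play no role in their stability bound.

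The Vorono\"i boundaries of an optimal codebook carry no mass \citep[Theorem 4.2]{graf}. Quantitative margin conditions on the mass near these boundaries are used as hypotheses for fast rates and for the stability of codebooks \citep{levrard15,legouic}. The idea that optimality itself limits this mass appears in \citet[Proposition 4 and Corollary 1]{levrard18}, who deduces a local linear margin bound under a continuity assumption. The bound in Proposition~\ref{prop:key} holds at all scales, needs no such assumption, and does not depend on the separation of the centers. These features are what allow an estimate that is uniform over the inputs.

Our proofs borrow two further ideas. Lemma~\ref{lem:tail} is a version, with absolute constants, of an argument of \citet[proof of Theorem 2]{glp}. In the lower bound we pack many copies of a small configuration, as in \citet{bll}, and certify optimality by a dual solution of the linear programming relaxation of clustering, as in \citet{awasthi}.

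\section{Background}

Throughout, $d\ge1$, $K\ge2$ and $N\ge2$. We write $\X$ for the closed unit ball of $\R^d$, $\mathcal P(\X)$ for the probability measures on $\X$, and
\[
L=\min(d,K).
\]
The letters $c,C$ denote positive absolute constants, which may change from line to line. The notation $A\asymp B$ means $cB\le A\le CB$.

\subsection{Optimal transport}

The quantity $W_2^2(\mu,\nu)$ is the minimum of $\E\|Y-Y'\|^2$ over random pairs with $Y\sim\mu$ and $Y'\sim\nu$. A \emph{class} is a set $I\subset\{1,\dots,N\}$ with $|I|\ge2$. Its relative size and its dispersion are
\[
\theta=\frac{|I|}{N},\qquad \disp_I(\mu)=\frac1{|I|^2}\sum_{i,j\in I}W_2^2(\mu^{(i)},\mu^{(j)}).
\]
This is the within-class variance of \citet{gachon}. It equals $\disp(\mu)$ when $\theta=1$, and $\frac12W_2^2(\mu^{(i)},\mu^{(j)})$ when $I=\{i,j\}$.

\subsection{Optimal quantization of probability measures}

A \emph{codebook} is a tuple $X=(x_1,\dots,x_K)$ of points of $\R^d$, called centers. Let $Q(y)$ be the center nearest to $y$, with ties resolved in favor of the smallest index. The distortion and the quantization error of $\nu\in\mathcal P(\X)$ are
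\[
F_\nu(X)=\int\min_k\|y-x_k\|^2\dd\nu(y),\qquad \varepsilon_K(\nu)=\min_XF_\nu(X).
\]
Projecting the centers onto $\X$ does not increase the distortion, so we always take optimal codebooks in $\X^K$. In an optimal codebook, a center whose cell has positive mass is the mean of that cell.

Given $\mu^{(1)},\dots,\mu^{(N)}\in\mathcal P(\X)$, we set $\mu^{(i)}_X=Q_\#\mu^{(i)}$. We write $\mu_K^{(i)}$ for this measure when $X$ is optimal for $\mubar$.

\paragraph{Translation gap.} Let $X+v=(x_1+v,\dots,x_K+v)$ and
\[
\gamma_\nu(X)=F_\nu(X)-\min_{v\in\R^d}F_\nu(X+v).
\]
The minimum exists by continuity and coercivity. The gap vanishes for optimal codebooks.

\paragraph{Jumps of the nearest-center map.} For $t>0$, define
\begin{equation}\label{eq:J}
J_t(y)=\max\Bigl\{\|x_l-Q(y)\|\ :\ 1\le l\le K,\ \ \|y-x_l\|^2-\|y-Q(y)\|^2\le2t\|x_l-Q(y)\|\Bigr\}.
\end{equation}
This is the largest jump from $Q(y)$ across a bisector lying within distance $t$ of $y$. For any four points,
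\begin{equation}\label{eq:identity}
\bigl(\|y-x'\|^2-\|y-x\|^2\bigr)+\bigl(\|y'-x\|^2-\|y'-x'\|^2\bigr)=2\langle y-y',x-x'\rangle .
\end{equation}
Both brackets are nonnegative when $x=Q(y)$ and $x'=Q(y')$. Consequently,
\begin{equation}\label{eq:jump}
\|y-y'\|\le t\quad\Longrightarrow\quad\|Q(y)-Q(y')\|\le J_t(y).
\end{equation}

\section{Main results}\label{sec:main}

If much mass lies close to the cell boundaries, then a small random translation of the whole codebook lowers the distortion. The following inequality makes this precise.

\begin{proposition}\label{prop:key}
Let $\nu\in\mathcal P(\X)$, $\theta\in(0,1]$, and let $X$ be any codebook. Let $(Y,Z)$ be a random pair such that the law of $Y$ is at most $\nu/\theta$ and $Z$ takes its values among the centers. Then
\begin{equation}\label{eq:key}
\bigl(\E\|Z-Q(Y)\|\bigr)^2\le\frac{\pi L}{\theta}\,\E\Bigl[\|Y-Z\|^2-\|Y-Q(Y)\|^2\Bigr]+\frac{2\pi L}{\theta^2}\,\gamma_\nu(X).
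\end{equation}
In particular, if $\gamma_\nu(X)=0$, then
\begin{equation}\label{eq:margin}
\int J_t\dd\nu\le2\pi Lt\qquad\text{for every }t>0.
\end{equation}
\end{proposition}

We apply \eqref{eq:key} to a mixture of OT plans between the inputs. The marginals of this mixture are dominated by $\mubar/\theta$, which is why it matters that the codebook is fitted to the mean measure.

\begin{theorem}[Cube-root bound]\label{th:cube}
For all $\mu^{(1)},\dots,\mu^{(N)}\in\mathcal P(\X)$, every codebook $X$ of diameter at most $R$, and every class $I$,
\[
\disp_I(\mu_X)\le\Bigl(\frac{\pi LR^2}{\theta}\Bigr)^{2/3}\disp_I(\mu)^{1/3}+\frac R\theta\sqrt{2\pi L\,\gamma_{\mubar}(X)}.
\]
In particular, mean measure quantization satisfies $\disp(\mu_K)\le6\,L^{2/3}\,\disp(\mu)^{1/3}$.
\end{theorem}

The proofs of both statements are in Appendix~\ref{app:key}.

\begin{remark}[Non-optimal codebooks]\label{rem:translate}
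Replacing any codebook by its best translate does not increase the distortion and makes $\gamma_{\mubar}$ vanish. The cube-root bound with no additive term can thus be enforced after any clustering algorithm, by a minimization in $d$ variables.
\end{remark}

\paragraph{The sharp modulus.} Fix $d$, $K$, $N$ and $I$, and let
\[
\omega(s)=\sup\bigl\{\disp_I(\mu_K)\ :\ \disp_I(\mu)\le s\bigr\}.
\]
The supremum runs over all collections of $N$ measures in $\mathcal P(\X)$ and all optimal codebooks of their mean. Set
\begin{equation}\label{eq:Omega}
u=\frac{L^2s}{\theta^2},\qquad\kappa=\frac{K^{-1-2/d}}{\theta},\qquad
\Omega(s)=\min\Bigl\{u^{1/3},\ \bigl(u^d\kappa^4\bigr)^{\frac1{3d+4}},\ \kappa^{\frac2{d+2}},\ 1\Bigr\}.
\end{equation}

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ such that, for all $d\ge1$, $K\ge2$, $N\ge2$, every class $I$ and every $s\in(0,1]$,
\[
c\,\bigl(s+\Omega(s)\bigr)\le\omega(s)\le C\,\bigl(s+\Omega(s)\bigr).
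\]
The upper bound holds for all $s>0$.
\end{theorem}

The upper bound is established in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}. Since $\Omega(s)=u^{1/3}$ for small $s$, the exponent $1/3$ and the factor $(L/\theta)^{2/3}$ in Theorem~\ref{th:cube} are both optimal.

\begin{remark}[Interpretation of $\Omega$]
Suppose that a fraction $P$ of the mass of the class jumps by a distance $D$, although it moves much less before quantization. Up to constants, Proposition~\ref{prop:key} forces this mass to move by at least $\theta PD/L$, so that $P^3D^2\le u$. The same mass lies at distance of order $D$ from the codebook, and it would attract new centers unless $PD^{d+2}\le\kappa$. The quantity $\Omega(s)$ is the maximum of $PD^2$ over $P,D\in(0,1]$ under these two constraints. The lower bound shows that optimality imposes no further restriction.
\end{remark}

\section{Downstream tasks with quantized measures}\label{sec:downstream}

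\subsection{Statistical dispersion}

Take $\theta=1$. The first two terms of $\Omega$ coincide at $u=\kappa^3$, and the second and third coincide at $u=\kappa^{2/(d+2)}$. Theorem~\ref{th:main} therefore reads
\[
\omega(s)\asymp
\begin{cases}
(L^2s)^{1/3}&\text{if }L^2s\le K^{-3-6/d},\\[3pt]
K^{-2/d}\,\bigl(K^{2/d}L^2s\bigr)^{\frac d{3d+4}}&\text{if }K^{-3-6/d}\le L^2s\le K^{-2/d},\\[3pt]
s+K^{-2/d}&\text{if }L^2s\ge K^{-2/d}.
\end{cases}
\]
Inequality \eqref{eq:known} gives the correct worst-case order in the last regime. In the other two, it is improved by a polynomial factor.

\subsection{Clustering performances}

For a class of relative size $\theta$, Proposition 4.3 of \citet{gachon} has the additive term $6\varepsilon_K(\mubar)/\theta$, whose worst-case order is $K^{-2/d}/\theta$. Keeping two of the terms of $\Omega$ gives
\[
\disp_I(\mu_K)\le C\,\disp_I(\mu)+C\min\Bigl\{\theta^{-\frac2{d+2}}K^{-2/d},\ (L/\theta)^{2/3}\,\disp_I(\mu)^{1/3}\Bigr\}.
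\]
The worst-case penalty for a rare class is thus $\theta^{-2/(d+2)}$ instead of $\theta^{-1}$. Moreover, a sufficiently tight class remains tight at any $K$, whatever the measures outside it.

\subsection{Pairwise distances}

\begin{proposition}[Pairwise distances]\label{prop:pair}
Let $\beta=\min\{1,N^{2/(d+2)}K^{-2/d}\}$. For every collection in $\mathcal P(\X)$ and all $i,j$,
\[
W_2^2(\mu_K^{(i)},\mu_K^{(j)})\le C\,W_2^2(\mu^{(i)},\mu^{(j)})+C\min\Bigl\{\beta,\ \bigl(NL\,W_2(\mu^{(i)},\mu^{(j)})\bigr)^{2/3}\Bigr\}.
\]
Conversely, for all $d,K,N$, there are $N$ absolutely continuous measures in $\mathcal P(\X)$ such that, for every optimal codebook of their mean,
\[
W_2^2(\mu^{(1)},\mu^{(2)})\le8\beta/N^2\qquad\text{and}\qquad W_2^2(\mu_K^{(1)},\mu_K^{(2)})\ge c\beta.
\]
\end{proposition}

The proof is in Appendix~\ref{app:pair}.

\begin{remark}
Proposition 3.5 of \citet{gachon} states that $W_2^2(\mu_K^{(i)},\mu_K^{(j)})\le3W_2^2(\mu^{(i)},\mu^{(j)})+6d/\lfloor K^{1/d}\rfloor^2$ for absolutely continuous measures on $[0,1]^d$. The examples above, rescaled to fit in the cube, violate this inequality when $K$ is large and $N\ge K^{1+2/d}$. The proof given there bounds the diameters of the optimal cells by those of a regular grid, and this comparison fails where $\mubar$ has little mass. Their Propositions 4.2 and 4.3 do not use it.
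\end{remark}

\subsection{Subsampled mean measure quantization}

In the subsampled method, the centers are fitted to $n$ independent draws from $\mubar$, and the weights are computed from the full measures.

\begin{proposition}[Subsampling]\label{prop:sub}
Let $\eta\in(0,1)$, and let $\widehat X$ be an optimal codebook for the empirical measure of $n$ independent draws from $\mubar$. With probability at least $1-\eta$, for every class $I$ and every $s>0$ with $\disp_I(\mu)\le s$,
\[
\disp_I(\mu_{\widehat X})\le C\Bigl(s+\Omega(s)+\frac{Kd\log(K)\log(2n)+\log(2/\eta)}{\theta n}\Bigr).
\]
\end{proposition}

The proof is in Appendix~\ref{app:sub}. It requires neither a margin assumption nor uniqueness of the optimal codebook. The next section shows that a term of order $1/n$ is unavoidable.

\section{An explicit example}\label{sec:example}

We compare the methods on a family where everything can be computed by hand. Let $d=1$, $N=K=2$, $p\in(0,\frac12]$, $\tau\in(0,1)$, and
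\[
\mu^{\pm}=\tfrac{1-p}2\,(\delta_{-1}+\delta_1)+p\,\delta_{\pm\tau}.
\]
The input dispersion is $2p\tau^2$. By Theorem~\ref{th:cube}, the dispersion after mean measure quantization tends to zero with $\tau$. This fails for each of the following alternatives.
\begin{itemize}
\item \textbf{Prescribed codebook.} With $X=(-1,1)$, the output dispersion is $2p$.
\item \textbf{Individual quantization.} The optimal codebook of $\mu^\pm$ merges $\pm\tau$ with $\pm1$, at a center of absolute value at least $\frac{1-p}{1+p}\ge\frac13$. Between the two outputs, a mass $p$ must travel at least $\frac23$. Their dispersion is at least $2p/9$.
\item \textbf{Lloyd's algorithm on $\mubar$.} Started at $(-1,1)$, it stops at $(-a,a)$ with $a=1-p+p\tau$. The output dispersion is $2pa^2\ge p/2$. Stationarity therefore cannot replace the translation step of Remark~\ref{rem:translate}.
\item \textbf{Subsampling.} Take $p=1/n$. With probability tending to $e^{-1}$ as $n\to\infty$, the set of sampled values is $\{-1,1\}$. The output dispersion is then $2/n$, for every $\tau$.
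\end{itemize}

\section{Conclusion}

Fitting the codebook to the mean measure gives a guarantee that prescribed codebooks and individual quantization lack: at any fixed resolution, measures that are close enough stay close. We have determined the corresponding modulus of continuity up to absolute constants.

The guarantee is necessarily one-sided, since differences that occur inside the cells are erased. We do not know whether the dependence on $K$ and $d$ of the sampling term in Proposition~\ref{prop:sub} is optimal. The minimization in Remark~\ref{rem:translate} is non-convex, and its cost and benefit on real data remain to be studied.

\appendix

\section{Proofs of Section \ref{sec:main}}

A set is \emph{$r$-separated} if its points are at mutual distance at least $r$. We use two standard volume estimates. An $r$-separated subset of $\X$ has at most $(1+2/r)^d$ points. A ball of radius $R$ contains an $r$-separated set with at least $(R/r)^d$ points.

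We also use one coupling throughout. For $i,j\in I$, choose an optimal plan $\Gamma_{ij}$ between $\mu^{(i)}$ and $\mu^{(j)}$, in such a way that $\Gamma_{ji}$ is the transpose of $\Gamma_{ij}$. Let $(Y,Y')$ have law $|I|^{-2}\sum_{i,j\in I}\Gamma_{ij}$, and put $\Delta=\|Q(Y)-Q(Y')\|$. The pair $(Y,Y')$ is exchangeable, and
\begin{equation}\label{eq:coupling}
\mathrm{Law}(Y)\le\mubar/\theta,\qquad\E\|Y-Y'\|^2=\disp_I(\mu),\qquad\disp_I(\mu_X)\le\E\Delta^2.
\end{equation}
The last inequality holds because $(Q,Q)_\#\Gamma_{ij}$ couples $\mu^{(i)}_X$ and $\mu^{(j)}_X$.

\subsection{Proofs of Proposition \ref{prop:key} and Theorem \ref{th:cube}}\label{app:key}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Write $\gamma=\gamma_\nu(X)$, $U=Q(Y)-Z$ and $g=\|Y-Z\|^2-\|Y-Q(Y)\|^2$. For $v\in\R^d$, let
\[
\phi_v(y)=\|y-Q(y)-v\|^2-\min_k\|y-x_k-v\|^2\ge0 .
\]
By the parallelogram identity,
\[
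\int(\phi_v+\phi_{-v})\dd\nu=2F_\nu(X)+2\|v\|^2-F_\nu(X+v)-F_\nu(X-v)\le2\|v\|^2+2\gamma .
\]
Choosing the center $Z$ in the minimum gives $\phi_{\pm v}(Y)\ge\pm2\langle v,U\rangle-g$. As both functions are nonnegative, $(\phi_v+\phi_{-v})(Y)\ge2|\langle v,U\rangle|-g$. Their nonnegativity and the assumption on the law of $Y$ also give $\theta\,\E(\phi_v+\phi_{-v})(Y)\le\int(\phi_v+\phi_{-v})\dd\nu$. Hence
\[
2\theta\,\E|\langle v,U\rangle|-2\|v\|^2\le\theta\,\E g+2\gamma .
\]
The vector $U$ lies in the span of the differences $x_k-x_l$, which has dimension at most $L$. Average the last inequality over a centered Gaussian vector $v$ of this span, with covariance $\tau^2\,\mathrm{Id}$. This yields
\[
2\tau\sqrt{2/\pi}\;\theta\,\E\|U\|-2L\tau^2\le\theta\,\E g+2\gamma\qquad\text{for all }\tau\ge0 .
\]
The maximum of the left-hand side is $\theta^2(\E\|U\|)^2/(\pi L)$, which proves \eqref{eq:key}.

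Now suppose $\gamma=0$. Take $\theta=1$ and $Y\sim\nu$, and let $Z$ be the first center attaining the maximum in \eqref{eq:J} at $Y$. Then $\|U\|=J_t(Y)$ and $g\le2tJ_t(Y)$. So $(\E J_t(Y))^2\le2\pi Lt\,\E J_t(Y)$, which is \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cube}]
Apply \eqref{eq:key} to the coupling \eqref{eq:coupling}, with $\nu=\mubar$ and $Z=Q(Y')$. Let $S=\E\Delta^2$. By exchangeability, \eqref{eq:identity} and the Cauchy--Schwarz inequality,
\[
\E\bigl[\|Y-Q(Y')\|^2-\|Y-Q(Y)\|^2\bigr]=\E\langle Y-Y',Q(Y)-Q(Y')\rangle\le\sqrt{S\,\disp_I(\mu)} .
\]
Since $S\le R\,\E\Delta$, we obtain $S^2\le A^{3/2}S^{1/2}+B^2$, where $A$ and $B$ are the two terms of the claimed bound. If $S>A+B$, then $S^2>AS+BS\ge A^{3/2}S^{1/2}+B^2$, a contradiction. Thus $\disp_I(\mu_X)\le S\le A+B$. For the last assertion, take $R=2$ and note that $(4\pi)^{2/3}<6$.
\end{proof}

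\subsection{Proof of the upper bound in Theorem \ref{th:main}}\label{app:upper}

We first bound the mass that lies far from an optimal codebook, following \citet{glp}.

\begin{lemma}\label{lem:tail}
If $X$ is optimal for $\nu\in\mathcal P(\X)$, then for every $r>0$,
\[
\nu\{y:\dist(y,X)>r\}\le(16/r)^{d+2}\,K^{-1-2/d}.
\]
\end{lemma}

\begin{proof}
Consider an optimal codebook with $K+1$ centers. More than $K/2+1$ of its cells have mass at most $2/K$. If $a\le2$ is the smallest distance between two of their centers, then either $a=0$ or $K/2\le(4/a)^d$. In both cases $a\le8K^{-1/d}$. Delete one of these two centers and assign its cell to the other. The deleted center is the mean of its cell, unless that cell has mass zero, so the distortion increases by at most $2a^2/K$. Therefore
\[
\varepsilon_K(\nu)-\varepsilon_{K+1}(\nu)\le128\,K^{-1-2/d}.
\]

The set $A=\{y\in\X:\dist(y,X)>r\}$ is empty for $r\ge2$, so assume $r<2$. A maximal $r/4$-separated subset of $A$ has at most $(10/r)^d$ points, and the balls of radius $r/4$ around these points cover $A$. Adding one such point $z$ to $X$ lowers the squared distance to the codebook by at least $(3r/4)^2-(r/4)^2=r^2/2$ on the ball around $z$. This ball therefore has mass at most $256\,r^{-2}K^{-1-2/d}$. Summing over the balls gives the claim.
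\end{proof}

The next lemma includes a slack $\xi$, which will be used for subsampling.

\begin{lemma}\label{lem:upper}
Let $X\in\X^K$ and $\xi\ge0$. Suppose that, for all $t,r>0$,
\begin{equation}\label{eq:hyp}
\int J_t\dd\mubar\le4\pi Lt+2\xi,\qquad\mubar\{\dist(\cdot,X)>r\}\le2(16/r)^{d+2}K^{-1-2/d}+\xi .
\end{equation}
Then $\disp_I(\mu_X)\le C(s+\Omega(s)+\xi/\theta)$ for every class $I$ and every $s>0$ with $\disp_I(\mu)\le s$.
\end{lemma}

\begin{proof}
Use the coupling \eqref{eq:coupling}, and let $T=\Delta\,\mathbf 1\{\Delta>3\|Y-Y'\|\}$. Then $0\le T\le2$ and
\[
\disp_I(\mu_X)\le9s+\E T^2 .
\]

\emph{Large jumps.} We have $\Delta\le\|Y-Y'\|+\dist(Y,X)+\dist(Y',X)$, so
\[
T\le3\max\{\dist(Y,X),\dist(Y',X)\}.
\]
By \eqref{eq:coupling} and \eqref{eq:hyp}, $\Prob(T>x)\le4\kappa(48/x)^{d+2}+2\xi/\theta$ for all $x>0$. For every $b>0$, it follows that
\begin{equation}\label{eq:large}
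\E\bigl[T^2\mathbf 1_{T>48b}\bigr]=\int_0^22x\,\Prob\bigl(T>\max(x,48b)\bigr)\dd x\le4\cdot48^2\Bigl(1+\frac2d\Bigr)\kappa\,b^{-d}+\frac{8\xi}\theta .
\end{equation}

\emph{Small jumps.} Let $0<a\le2$ and $t>0$. By \eqref{eq:jump}, \eqref{eq:hyp} and Markov's inequality,
\[
\E\bigl[T^2\mathbf 1_{T\le a}\bigr]\le a\,\E J_t(Y)+a^2\,\Prob(\|Y-Y'\|>t)\le\frac{4\pi Lat+4\xi}\theta+\frac{a^2s}{t^2}.
\]
The choice $t=(as\theta/L)^{1/3}$ gives
\begin{equation}\label{eq:small}
\E\bigl[T^2\mathbf 1_{T\le a}\bigr]\le(4\pi+1)\,a^{4/3}u^{1/3}+4\xi/\theta .
\end{equation}
Since $T\le2$, this inequality remains true for $a>2$.

\emph{The four terms of $\Omega$.} Each of the following bounds holds up to an additive $C\xi/\theta$.
\begin{itemize}
\item Taking $a=2$ in \eqref{eq:small} gives $\E T^2\le Cu^{1/3}$.
\item Adding \eqref{eq:large} and \eqref{eq:small} with $a=48b$ gives $\E T^2\le C(b^{4/3}u^{1/3}+\kappa b^{-d})$. For $b=(\kappa^3/u)^{1/(3d+4)}$, both terms equal $(u^d\kappa^4)^{1/(3d+4)}$.
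\item Inequality \eqref{eq:large} alone gives $\E T^2\le C(b^2+\kappa b^{-d})$. For $b=\kappa^{1/(d+2)}$, both terms equal $\kappa^{2/(d+2)}$.
\item Finally, $\E T^2\le4$.
\end{itemize}
Hence $\E T^2\le C(\Omega(s)+\xi/\theta)$.
\end{proof}

An optimal codebook of $\mubar$ satisfies \eqref{eq:hyp} with $\xi=0$, by \eqref{eq:margin} and Lemma~\ref{lem:tail}. This proves the upper bound in Theorem~\ref{th:main}.

\subsection{Proof of the lower bound in Theorem \ref{th:main}}\label{app:lower}

We build a block in which a fraction of order $p$ of the mass lies at distance of order $p/L$ from the cell boundaries. We then assemble copies of this block and prove that the intended codebook is the only optimal one.

\paragraph{The block.} If $d\ge2$, let $\ell=\lfloor L/2\rfloor$ and choose orthonormal vectors $e_1,\dots,e_\ell,f_1,\dots,f_\ell$. If $d=1$, let $\ell=1$, $e_1=1$ and $f_1=-1$. In both cases $L/3\le\ell\le K/2$. Fix $p\in(0,\frac1{20}]$ and put
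\[
t=\frac{2p}{\ell}\le\frac1{10},\qquad\rho=1-t .
\]
The \emph{centers} of the block are the $e_a$, called positive, and the $f_b$, called negative. For a center $x$, let $W(x)$ be the set of the $\ell$ centers of the opposite sign. This is an orthonormal family, and $\langle x,w\rangle\le0$ for $w\in W(x)$. The \emph{inner satellites} of $x$ are the points $x+\rho w$, and its \emph{outer satellites} are the points $x-\rho w$, for $w\in W(x)$. Let $\zeta$ be the measure with mass $1-p$ at each center and mass $p/(2\ell)$ at each satellite.

Seen from a center $x$, the other atoms of $\zeta$ are of four kinds:
\begin{enumerate}
\item[(a)] its own $2\ell$ satellites, at distance $\rho$;
\item[(b)] the $\ell$ satellites $w+\rho x$ with $w\in W(x)$, at distance $\|w-tx\|\ge1$;
\item[(c)] the remaining satellites, at distance at least $3/2$;
\item[(d)] the other centers, at distance at least $\sqrt2$.
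\end{enumerate}
For (c), the squared distance is $2+\rho^2$ or $1+(1+\rho)^2$ when $d\ge2$, and $(2+\rho)^2$ when $d=1$.

Set $\alpha_0=5p$ at the centers and $\alpha_0=\rho$ at the satellites. By (a)--(d), every atom $y$ has exactly one center $x$ with $\|y-x\|^2<\alpha_0(y)$, namely its own. Define
\[
G_0(z)=\int\bigl(\alpha_0(y)-\|y-z\|^2\bigr)_+\dd\zeta(y),\qquad\lambda=5p(1-p)+p\rho t .
\]
Note that $4p<\lambda\le5p$, and that $G_0$ vanishes outside the open ball of radius $3$ around the origin.

\begin{lemma}\label{lem:block}
We have $G_0(z)\le\lambda$ for all $z\in\R^d$, with equality exactly at the centers.
\end{lemma}

\begin{proof}
By (a)--(d), $G_0(x)=\lambda$ at every center $x$.

Suppose first that $z=x+v$, where $x$ is a center and $\|v\|^2\le5p\le\frac14$. Atoms of kinds (c) and (d) contribute nothing to $G_0(z)$, and $x$ contributes $(1-p)(5p-\|v\|^2)$. For $w\in W(x)$, write $v_w=\langle v,w\rangle$, and note that $(2|v_w|-t)_+\le v_w^2/t$. The values of the integrand at the two satellites $x\pm\rho w$ sum to at most
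\[
\rho(t+2v_w)_++\rho(t-2v_w)_+=2\rho t+\rho\,(2|v_w|-t)_+\le2\rho t+v_w^2/t .
\]
At the satellite $y=w+\rho x$, the inequality $\|a\|^2\ge2\langle a,w\rangle-1$ gives
\[
\|y-z\|^2=\|w-tx-v\|^2\ge1-2v_w .
\]
The integrand there is thus at most $(2v_w-t)_+\le v_w^2/t$. Summing over $w$ and using Bessel's inequality, we get
\[
G_0(z)\le\lambda-(1-p)\|v\|^2+\frac p{\ell t}\|v\|^2=\lambda-\Bigl(\frac12-p\Bigr)\|v\|^2 .
\]
This is smaller than $\lambda$ unless $v=0$.

Suppose next that $\|z-x\|^2>5p$ for every center $x$. Only the satellites at distance less than $\sqrt\rho$ from $z$ contribute, and each contributes at most $p/(2\ell)$. We claim that there are at most $8\ell$ of them. This is clear if $d=1$. If $d\ge2$, attach the label $(a,b)$ to the four satellites $e_a\pm\rho f_b$ and $f_b\pm\rho e_a$. Two satellites whose labels differ in both coordinates have squared distance $2(1+\rho^2)\ge4\rho$, so they cannot both contribute. Only $2\ell-1$ labels share a coordinate with a given label, which proves the claim. Therefore $G_0(z)\le4p<\lambda$.
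\end{proof}

\begin{lemma}\label{lem:lower}
For all $d,K,N,I$ and $s>0$, there are $N$ finitely supported probability measures in the ball of radius $7/8$ around the origin such that
\[
\disp_I(\mu)\le s\qquad\text{and}\qquad\disp_I(\mu_K)\ge c\,\Omega(s).
\]
The optimal codebook of their mean is unique up to ordering, and every atom has a unique nearest center.
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} Write $\Omega=\Omega(s)$ and $h=K^{-1/d}$. The four upper bounds on $\Omega$ in \eqref{eq:Omega} say exactly that
\[
\max\bigl\{\Omega^{1/2},(\Omega^3/u)^{1/4}\bigr\}\le\min\bigl\{1,(\kappa/\Omega)^{1/d}\bigr\}.
\]
Choose $D$ between these two numbers, and let $P=\Omega/D^2$. Then $P,D\in(0,1]$ and
\begin{equation}\label{eq:PD}
PD^2=\Omega,\qquad P^3D^2\le u,\qquad\theta PD^{d+2}\le h^{d+2},\qquad\theta PD^2\le h^2 .
\end{equation}
The last inequality follows from the previous one, because $\theta P\le(\theta P)^{2/(d+2)}$. Set
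\[
q=P/20,\qquad p=\theta q,\qquad r=D/24 .
\]
We use the block with this value of $p$.

\emph{Step 2: the codebook.} Let
\[
M=\min\bigl\{\lceil D^{-d}\rceil,\lfloor K/(2\ell)\rfloor\bigr\}\ge1,\qquad K_1=2\ell M .
\]
Then $\min\{D^{-d},K/2\}\le K_1\le K$. Choose $D/4$-separated points $z_1,\dots,z_M$ in the ball of radius $1/4$ around $e_1/2$. Place a copy of the block at each of them through the map $y\mapsto z_j+ry$. Choose also $K-K_1$ points, called \emph{anchors}, that are $h/4$-separated in the ball of radius $1/4$ around $-e_1/2$. Let $X$ consist of the $K_1$ block centers and the anchors.

Consider the open balls of radius $3r=D/8$ around the $z_j$ and of radius $h/8$ around the anchors. We call them the \emph{reserved balls}. They are pairwise disjoint and lie in the ball of radius $7/8$ around the origin.

\emph{Step 3: the measures.} Define $\sigma$ by $K_1\sigma+(K-K_1)/(2K)=1$, so that $\frac12\le K_1\sigma\le1$. We define three probability measures $\nu^0,\nu^+,\nu^-$ by listing the mass of each atom.
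\[
\begin{array}{l|ccc}
&\nu^0&\nu^+&\nu^-\\\hline
\text{anchor}&1/(2K)&1/(2K)&1/(2K)\\
\text{block center}&\sigma&(1-q)\sigma&(1-q)\sigma\\
\text{outer satellite}&0&q\sigma/(2\ell)&q\sigma/(2\ell)\\
\text{inner satellite of a positive center}&0&q\sigma/\ell&0\\
\text{inner satellite of a negative center}&0&0&q\sigma/\ell
\end{array}
\]
Let $\lfloor|I|/2\rfloor$ measures of the class equal $\nu^+$, and as many equal $\nu^-$. If $|I|$ is odd, let the remaining one be $\frac12(\nu^++\nu^-)$. Let all measures outside the class equal $\nu^0$. Then
\[
\mubar=\tfrac\theta2(\nu^++\nu^-)+(1-\theta)\nu^0 .
\]
This measure gives mass $1/(2K)$ to each anchor, and its restriction to each block is the image of $\sigma\zeta$.

\emph{Step 4: $X$ is the unique optimal codebook.} Let $\Lambda=\sigma r^2\lambda$. Define $\alpha=r^2\alpha_0$ on the atoms of the blocks and $\alpha=2K\Lambda$ on the anchors, and put
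\[
G(z)=\int\bigl(\alpha(y)-\|y-z\|^2\bigr)_+\dd\mubar(y).
\]
From $\lambda\le5p$, $\sigma\le1/K_1$ and \eqref{eq:PD}, we get
\[
2K\Lambda\le\frac{\theta PD^2}{1152}\,\frac K{K_1}\le\frac{\theta PD^2}{1152}\max\{KD^d,2\}\le\frac{h^2}{576}<\Bigl(\frac h8\Bigr)^2 .
\]
Hence the contribution of each block or anchor to $G$ vanishes outside its own reserved ball. In the ball around $z_j$, we have $G(z)=\sigma r^2G_0((z-z_j)/r)$. In the ball around an anchor $a$, we have $G(z)=(\Lambda-\|z-a\|^2/(2K))_+$. By Lemma~\ref{lem:block}, $G\le\Lambda$ everywhere, with equality exactly at the points of $X$.

For every codebook $X'=(x'_1,\dots,x'_K)$ and every atom $y$,
\[
\min_k\|y-x_k'\|^2\ge\alpha(y)-\sum_{k=1}^K\bigl(\alpha(y)-\|y-x'_k\|^2\bigr)_+ .
\]
Integrating gives
\[
F_{\mubar}(X')\ge\int\alpha\dd\mubar-\sum_{k=1}^KG(x_k')\ge\int\alpha\dd\mubar-K\Lambda .
\]
For $X'=X$, both inequalities are equalities, because each atom $y$ has exactly one center with $\|y-x\|^2<\alpha(y)$. So $X$ is optimal, and all centers of any optimal codebook belong to $X$. Each point of $X$ is an atom of $\mubar$, so omitting one of them strictly increases the distortion. This proves uniqueness.

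\emph{Step 5: the two dispersions.} To transport $\nu^+$ to $\nu^-$, move the satellite $e_a+\rho f_b$ to $f_b+\rho e_a$ in each block. The total mass moved is $qK_1\sigma/2\le q/2$, and the distance is $rt\|e_a-f_b\|\le2rt$. Using $t=2\theta q/\ell$, $\ell\ge L/3$ and \eqref{eq:PD},
\[
W_2^2(\nu^+,\nu^-)\le2qr^2t^2\le\frac{72\,\theta^2q^3r^2}{L^2}\le\frac{\theta^2P^3D^2}{L^2}\le s .
\]
By convexity of $W_2^2$, the same bound holds for every pair in the class. Thus $\disp_I(\mu)\le s$.

Each positive center has mass $(1+q/2)\sigma$ under $Q_\#\nu^+$ and $(1-q/2)\sigma$ under $Q_\#\nu^-$. Any coupling of these two measures therefore moves a mass at least $qK_1\sigma/2\ge q/4$ from positive centers to other points of $X$. Each such move has length at least $r$. Since $2\lfloor|I|/2\rfloor^2/|I|^2\ge\frac29$,
\[
\disp_I(\mu_K)\ge\frac29\cdot\frac{qr^2}4=c\,PD^2=c\,\Omega .\qedhere
\]
\end{proof}

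Lemma~\ref{lem:lower} gives $\omega(s)\ge c\,\Omega(s)$. For $s\le1$, form a collection as in Step 3 from $\nu^0=\nu^+=\delta_0$ and $\nu^-=\delta_{\sqrt s\,e_1}$. Its mean has two atoms, so quantization leaves every measure unchanged. Its dispersion on $I$ lies in $[\frac29s,s]$. Hence $\omega(s)\ge\frac29s$, and the proof of Theorem~\ref{th:main} is complete.

\section{Proofs of Section \ref{sec:downstream}}

\subsection{Proof of Proposition \ref{prop:pair}}\label{app:pair}

\begin{proof}
The first inequality is trivial if $\mu^{(i)}=\mu^{(j)}$. Otherwise it follows from Theorem~\ref{th:main} with $I=\{i,j\}$ and $\theta=2/N$.

For the converse, let $I=\{1,2\}$ and $\beta'=\min\{1,\kappa^{2/(d+2)}\}$, so that $\beta/2\le\beta'\le\beta$. Take $s=\theta^2\beta'/L^2$. Then $u=\beta'$ and $\Omega(s)=\beta'$. Lemma~\ref{lem:lower} provides finitely supported measures with
\[
W_2^2(\mu^{(1)},\mu^{(2)})\le2s\le8\beta/N^2,\qquad W_2^2(\mu_K^{(1)},\mu_K^{(2)})\ge c\beta .
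\]
Convolve all the measures with the uniform law on a centered ball of radius $\tau<1/8$. This makes them absolutely continuous, keeps them in $\mathcal P(\X)$, and does not increase their distances. As $\tau\to0$, the distortion of their mean converges to $F_{\mubar}$ uniformly on the compact set $\X^K$. All its optimal codebooks therefore converge, up to ordering, to the unique optimal codebook of $\mubar$. Each original atom has a unique nearest center, so the quantized weights are unchanged once $\tau$ is small. The lower bound then holds with $c/2$ in place of $c$ for small enough $\tau$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sub}}\label{app:sub}

We use two standard results.
\begin{itemize}
\item \citep[Theorem 2.2]{gj} Consider a family of subsets of $\R^d$ with $k$ real parameters. Suppose that membership is a fixed Boolean function of $m$ polynomial equalities or inequalities, of degree at most $\Delta_0$ in the point and the parameters. Then the family has VC dimension at most $2k\log_2(8e\Delta_0m)$.
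\item (\citealp[Theorem 5.1]{bbl}, with Sauer's lemma) Let $\nu_n$ be the empirical measure of $n$ independent draws from $\nu$. For a family of VC dimension $V$, with probability at least $1-\eta$, all its sets $A$ satisfy
\[
\nu(A)-\nu_n(A)\le\sqrt{\xi\,\nu(A)},\qquad\text{where }\ \xi=\frac{4V\log(2n+1)+4\log(4/\eta)}n .
\]
In particular, $\nu(A)\le2\nu_n(A)+\xi$.
\end{itemize}

\begin{proof}
Consider the two families of sets $\{y:J_t(y)>a\}$ and $\{y:\dist(y,X)>a\}$, indexed by the codebook $X$ and by $t,a>0$. They have at most $Kd+2$ parameters. Both sides of the constraint in \eqref{eq:J} are nonnegative, so it can be squared. Membership is therefore determined by the signs of the following $O(K^2)$ polynomials of degree at most $4$:
\begin{gather*}
\|y-x_l\|^2-\|y-x_k\|^2,\qquad\|x_k-x_l\|^2-a^2,\qquad\|y-x_k\|^2-a^2,\\
\bigl(\|y-x_l\|^2-\|y-x_k\|^2\bigr)^2-4t^2\|x_k-x_l\|^2 .
\end{gather*}
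Both families thus have VC dimension at most $CKd\log K$. Let $\mubar_n$ be the empirical measure. With probability at least $1-\eta$, every set $A$ of either family satisfies
\[
\mubar(A)\le2\mubar_n(A)+\xi,\qquad\xi=C\,\frac{Kd\log(K)\log(2n)+\log(2/\eta)}n .
\]

On this event, take $X=\widehat X$. Since $J_t\le2$ and $\widehat X$ is optimal for $\mubar_n$, inequality \eqref{eq:margin} gives
\[
\int J_t\dd\mubar=\int_0^2\mubar\{J_t>a\}\dd a\le2\int J_t\dd\mubar_n+2\xi\le4\pi Lt+2\xi .
\]
Lemma~\ref{lem:tail}, applied to $\mubar_n$, gives the second inequality in \eqref{eq:hyp}. The result follows from Lemma~\ref{lem:upper}.
\end{proof}

\end{document}
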